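\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,times}
\newcommand{\BI}{\ensuremath{\mathtt{BI}}}
\newcommand{\LBI}{\ensuremath{\mathtt{LBI}}}
\newcommand{\LBIZ}{\ensuremath{\mathtt{LBIZ}}}
\newcommand{\LBIV}{\ensuremath{\mathtt{LBIV}}}
\newcommand{\Cut}{\ensuremath{\mathtt{Cut}}}
\newcommand{\GTI}{\ensuremath{\mathtt{G3i}}}
\newcommand{\GFI}{\ensuremath{\mathtt{G4i}}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\wand}{\mathbin{-\!\!*}}
\newcommand{\sur}{\mathrm{Sur}}
\newcommand{\Sp}{\mathrm{Split}}
\newcommand{\Mt}{\mathrm{Match}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\pr}[2]{\langle #1\mid #2\rangle}
\newcommand{\rul}[3]{\dfrac{#1}{#2}\,{\scriptstyle #3}}
\newtheorem{observation}{Observation}

\begin{document}
\title{Shape-Preserving Absorption of Structural Rules in BI Sequent Calculus, and Its Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
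\titlerunning{Shape-Preserving Absorption of Structural Rules in BI}
\institute{}
\maketitle

\begin{abstract}
We give a finitely branching sequent calculus for {\BI} without structural rules. Weakening, contraction, the unit laws, associativity and exchange are admissible in it with no change to the tree of logical inferences. The same rules are absorbed in every extension of {\BI} by simple structural rules, the added rules remaining explicit. The calculus {\LBIZ} of arXiv:1404.6037, proposed for {\BI} alone, turns out to be incomplete.

For {\BI} we also determine the cost of absorption. Antecedents of length exponential in the logical depth and in the length of the end antecedent suffice. In the worst case they are necessary in every sound calculus on these sequents whose rules have the subformula property and inspect formulas to a bounded depth, even with analytic cut. With sharing the cost is polynomial, and cut-free derivability within a logical depth given in unary is PSPACE-complete.
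\end{abstract}

\section{Introduction}
The logic of bunched implications {\BI} \cite{OP99,Pym02} combines intuitionistic logic with multiplicative intuitionistic linear logic. For the first of these there is a standard way to dispense with structural rules. In {\GTI} \cite{Kleene,TS}, weakening goes into the axioms and contraction into the repetition of one principal formula. Arisaka \cite{Ari14} proposed a calculus {\LBIZ} to do the same for {\BI}, with all structural rules admissible at no increase of derivation depth. We prove a stronger absorption theorem, for a whole class of logics, by means of a different calculus. We then show, for {\BI}, that its two departures from {\GTI} are forced: it needs side conditions, and it needs to copy large parts of the antecedent.

\subsection{The logic and its structural rules}
Formulas of {\BI} are built from propositional variables with the additive connectives $\top,\bot,\wedge,\vee,\supset$ and the multiplicative connectives $I,*,\wand$. An antecedent is a \emph{bunch}, a tree in which ``;'' stands for $\wedge$ and ``,'' for $*$. Both structural connectives are associative and commutative and have a unit. Only ``;'' has weakening and contraction. In the sequent calculus {\LBI} \cite{Pym02} these rules apply at any depth and to bunches of any size.

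The rules interfere with one another. In the bunch $a,((b,W);c)$, a weakening has to remove $c$ before associativity can bring $a$ and $b$ together. If $c$ is needed later, a contraction has to come first. A logical rule that absorbs the structural rules must anticipate every such sequence of steps.

\subsection{Problems and contributions}
The main theorems of \cite{Ari14} state that contraction is depth-preserving admissible in {\LBIZ}, that {\LBIZ} is equivalent to {\LBI}, and that it admits {\Cut}.\footnote{We refer throughout to the arXiv text. We make no claim about the later conference version.} The bunch just displayed gives a counterexample to the equivalence (Observation~\ref{obs:z}), so the first problem is to obtain a complete calculus.

The second problem is how good such a calculus can be. Galatos, Jipsen, Knudstorp and Ramanayake \cite{GJKR} have shown that {\BI} is undecidable. This excludes a calculus like {\GFI} \cite{Dyckhoff}, in which backward search is effective, finitely branching and terminating. It does not exclude a calculus like {\GTI}, since undecidable first-order logics have one. It is observed in \cite{Ari14} that contraction of formulas is not enough in {\LBI}, but that leaves open whether other rules could do better.

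Call the tree of logical inferences of a derivation its \emph{shape}, and the depth of that tree its \emph{logical depth}. Our results are as follows.
\begin{enumerate}
\item \emph{Absorption.} The calculus {\LBIV} has no structural rule, not even associativity or exchange, and is finitely branching. A sequent has an {\LBIV}-derivation of a given shape iff it has a cut-free {\LBI}-derivation of that shape (Theorem~\ref{thm:main}). So the structural rules preserve the whole shape, and not only the depth. {\Cut} is admissible (Theorem~\ref{thm:cut}).
\item \emph{Extensions.} Both theorems hold for every extension of {\BI} by simple structural rules, and hence for every extension by axioms free of $\supset$ and $\wand$. The structural rules of {\LBI} are absorbed, and each added rule contributes one explicit rule.
\item \emph{Upper bound.} In an {\LBIV}-derivation of depth $k$ whose end antecedent has $n$ leaves, every antecedent has $2^{O(n+k)}$ leaves but only $O((n+k)^3)$ distinct sub-bunches. Cut-free derivability in {\LBI} within a logical depth given in unary, with no bound on the structural inferences, is PSPACE-complete (Theorems~\ref{thm:upper} and~\ref{thm:pspace}).
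\item \emph{Matching lower bound.} Some sequents of size $O(k)$ and logical depth $O(k)$ require an antecedent with $2^{\Omega(k)}$ leaves. This holds in every sound calculus whose rules have the subformula property and inspect formulas to a bounded depth, whatever its structural rules and side conditions, and even with analytic cut (Theorem~\ref{thm:lower}). If such a calculus keeps derivation depth linear in logical depth, it cannot confine implicit contraction to boundedly many formulas per inference (Corollary~\ref{cor:growth}).
\end{enumerate}
We also show that finitely many rule schemata without side conditions cannot make both weakening and the unit laws depth-preserving admissible (Proposition~\ref{prop:schema}).

\subsection{Organisation of the paper}
Section~2 fixes {\LBI} and its extensions. Section~3 defines {\LBIV} and compares it with {\LBIZ}. Section~4 proves absorption and cut admissibility, and Section~5 proves the bounds. Section~6 discusses related work. The longer verifications are in the appendices.

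\section{Preliminaries on BI Proof Theory}
We write $p$ for a propositional variable and $F,G,H$ for formulas.

\begin{definition}[Bunches, contexts and sequents]
Bunches are given by $\Gamma ::= F \mid (\Gamma;\Gamma) \mid (\Gamma,\Gamma)$. They are binary trees, and no two different trees are identified. We denote them by Greek capitals and by $A,B,X$, and write $|\Gamma|$ for the number of leaves. A context $C(-)$ is a bunch with one hole in place of a leaf. A sequent $\Gamma\vdash H$ has antecedent $\Gamma$ and consequent $H$.
\end{definition}

\begin{definition}[Simple rules]
A \emph{pattern} is built from bunch variables, $\top$ and $I$ with ``;'' and ``,''. It is \emph{linear} if no variable occurs in it twice. A \emph{simple rule} $T_0\Rightarrow T_1\mid\dots\mid T_m$, with $m\ge0$, consists of a linear pattern $T_0$ and patterns $T_j$ all of whose variables occur in $T_0$. Its instances are
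\[
\dfrac{C(T_1\theta)\vdash H\quad\cdots\quad C(T_m\theta)\vdash H}{C(T_0\theta)\vdash H}
\]
where $\theta$ assigns bunches to the variables. The \emph{basic} rules are weakening $x;y\Rightarrow x$, contraction $x\Rightarrow x;x$, both directions of the unit laws $x;\top\Leftrightarrow x$ and $(x,I)\Leftrightarrow x$, and both directions of associativity and exchange for each structural connective.
\end{definition}

\begin{figure}[t]
\small
\begin{gather*}
\rul{}{p\vdash p}{id}\qquad
\rul{}{I\vdash I}{IR}\qquad
\rul{}{\Gamma\vdash\top}{\top R}\qquad
\rul{}{C(\bot)\vdash H}{\bot L}\\[6pt]
\rul{C(F;G)\vdash H}{C(F\wedge G)\vdash H}{\wedge L}\qquad
\rul{C(F)\vdash H\quad C(G)\vdash H}{C(F\vee G)\vdash H}{\vee L}\qquad
\rul{C(F,G)\vdash H}{C(F*G)\vdash H}{*L}\\[6pt]
\rul{\Gamma\vdash F\quad\Gamma\vdash G}{\Gamma\vdash F\wedge G}{\wedge R}\qquad
\rul{\Gamma\vdash F_i}{\Gamma\vdash F_1\vee F_2}{\vee R}\qquad
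\rul{\Gamma\vdash F\quad\Delta\vdash G}{\Gamma,\Delta\vdash F*G}{*R}\\[6pt]
\rul{\Theta\vdash F\quad C(\Theta;G)\vdash H}{C(\Theta;F\supset G)\vdash H}{\supset L}\qquad
\rul{\Gamma;F\vdash G}{\Gamma\vdash F\supset G}{\supset R}\\[6pt]
\rul{\Theta\vdash F\quad C(G)\vdash H}{C(\Theta,F\wand G)\vdash H}{\wand L}\qquad
\rul{\Gamma,F\vdash G}{\Gamma\vdash F\wand G}{\wand R}
\end{gather*}
\caption{The logical rules of \LBI.}\label{fig:lbi}
\end{figure}

For a set $\R$ of simple rules, $\LBI_\R$ consists of Figure~\ref{fig:lbi}, the basic rules and $\R$. We put $\LBI=\LBI_\emptyset$. The rule
\[
\rul{\Delta\vdash F\quad C(F)\vdash H}{C(\Delta)\vdash H}{\Cut}
\]
is not included. This is the cut-free part of the presentation in \cite{Ari14}, with associativity and exchange made explicit and $id$ made atomic. Every $F\vdash F$ is derivable by induction on $F$, so derivability is closed under substitution.

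In the presence of {\Cut}, every axiom schema $F\vdash G$ without $\supset$ and $\wand$ is equivalent to finitely many simple rules, by a standard transformation \cite{GJ17} (see also \cite{Frumin}). First distribute $\wedge$ and $*$ over $\vee$ and $\bot$, and treat each disjunct on the left separately. Delete the disjuncts on the right that have a variable not occurring on the left, by substituting $\bot$ for it. Finally, rename the $t$ occurrences of a variable $x$ on the left as $x_1,\dots,x_t$, put $x_1\vee\dots\vee x_t$ for $x$ on the right, and distribute again.

\begin{definition}[Relation $\sqsubseteq$]
Let $\sqsubseteq$ be the least preorder on bunches such that $C(T_0\theta)\sqsubseteq C(T_1\theta)$ for every basic rule $T_0\Rightarrow T_1$. We write $\Gamma\equiv\Delta$ if $\Gamma\sqsubseteq\Delta$ and $\Delta\sqsubseteq\Gamma$.
\end{definition}
Thus $\Gamma\sqsubseteq\Delta$ says that $\Gamma\vdash H$ follows from $\Delta\vdash H$ by basic rules. The relation is preserved by contexts. We always have $\Gamma\sqsubseteq\top$, and $\Gamma\sqsubseteq\Delta;\Theta$ holds iff $\Gamma\sqsubseteq\Delta$ and $\Gamma\sqsubseteq\Theta$.

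\begin{definition}[Shape and logical depth]
The \emph{shape} of a derivation is the tree obtained by skipping the basic inferences and recording, for each other inference, its rule and its principal formula if it has one. The depth of a tree of inferences is the largest number of inferences on a branch. The \emph{logical depth} of a derivation is the depth of its shape.
\end{definition}

\section{\LBIV: A Calculus without the Basic Structural Rules}
To apply a logical rule backwards, modulo $\sqsubseteq$, we must solve a problem such as $\Gamma\sqsubseteq(A,B)$ or $\Gamma\sqsubseteq C(\Theta,F\wand G)$ for a given $\Gamma$. There may be infinitely many solutions. The notions below select finitely many that dominate all the others.

\subsection{Surface of a bunch}
\begin{definition}[Surface]
The set of formulas $\sur(\Gamma)$ is defined by $\sur(F)=\{F\}$, $\sur(\Gamma;\Delta)=\sur(\Gamma)\cup\sur(\Delta)$, and
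\[
\sur(\Gamma,\Delta)=\{F\in\sur(\Gamma): I\in\sur(\Delta)\}\cup\{F\in\sur(\Delta): I\in\sur(\Gamma)\}.
\]
\end{definition}

\subsection{Splits}
Let $A\cdot B$ be $B$ if $A$ is the leaf $I$, be $A$ if $B$ is the leaf $I$, and be $(A,B)$ otherwise. In all cases $A\cdot B\equiv(A,B)$.

\begin{definition}[Splits]
The sets $\Sp(\Gamma)$ of ordered pairs $\pr AB$ of bunches are the least sets such that:
\begin{enumerate}
\item[(a)] the \emph{trivial} splits $\pr\Gamma I$ and $\pr I\Gamma$ are in $\Sp(\Gamma)$;
\item[(b)] $\Sp(\Gamma_1)\cup\Sp(\Gamma_2)\subseteq\Sp(\Gamma_1;\Gamma_2)$;
\item[(c)] if $\pr{A_i}{B_i}\in\Sp(\Gamma_i)$ for $i=1,2$, then $\pr{A_1\cdot A_2}{B_1\cdot B_2}\in\Sp(\Gamma_1,\Gamma_2)$.
\end{enumerate}
\end{definition}
The following facts are immediate by induction. The set $\Sp(\Gamma)$ is finite. For each of its members $\pr AB$ we have $|A|,|B|\le|\Gamma|$, and the leaves of $A$ and $B$ other than $I$ together form a sub-multiset of the leaves of $\Gamma$.

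\subsection{Views and matches}
A view descends into a bunch by repeated splitting. At every level it keeps a copy of the bunch that was split, because a split discards information.

\begin{definition}[Views]
A \emph{view} of $\Gamma$ is a pair $(V,\Delta)$ of a context $V(-)$ and a bunch $\Delta$, called its \emph{focus}, obtained as follows.
\begin{enumerate}
\item[(a)] The context $\Gamma;-$ with focus $\Gamma$ is a view of $\Gamma$.
\item[(b)] Let $\pr AB\in\Sp(\Gamma)$, where $B$ has a leaf other than $I$, and let $(V',\Delta)$ be a view of $A$. Then the context $\Gamma;(V'(-),B)$ with focus $\Delta$ is a view of $\Gamma$.
\end{enumerate}
\end{definition}
In (b), $A$ has fewer leaves other than $I$ than $\Gamma$ has. So every bunch has finitely many views. The next notion is needed only when $\R\neq\emptyset$.

\begin{definition}[Matches]
For a linear pattern $T$, the finite set $\Mt(T,\Delta)$ of assignments to the variables of $T$ is defined as follows.
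\begin{itemize}
\item If $T$ is a variable $x$, its only member is $x\mapsto\Delta$.
\item If $T=\top$, its only member is the empty assignment. The same holds if $T=I$ and $I\in\sur(\Delta)$. If $T=I$ and $I\notin\sur(\Delta)$, it has no member.
\item If $T=(T';T'')$, it consists of all $\theta'\cup\theta''$ with $\theta'\in\Mt(T',\Delta)$ and $\theta''\in\Mt(T'',\Delta)$.
\item If $T=(T',T'')$, it consists of all $\theta'\cup\theta''$ with $\theta'\in\Mt(T',A)$ and $\theta''\in\Mt(T'',B)$ for some $\pr AB\in\Sp(\Delta)$.
\end{itemize}
\end{definition}

\begin{figure}[t]
\small
\begin{gather*}
\rul{}{\Gamma\vdash p}{id}\ \ [p\in\sur(\Gamma)]\qquad\qquad
\rul{}{\Gamma\vdash I}{IR}\ \ [I\in\sur(\Gamma)]\\[6pt]
\rul{C(F\wedge G;(F;G))\vdash H}{C(F\wedge G)\vdash H}{\wedge L}\qquad
\rul{C(F*G;(F,G))\vdash H}{C(F*G)\vdash H}{*L}\\[6pt]
\rul{C(F\vee G;F)\vdash H\quad C(F\vee G;G)\vdash H}{C(F\vee G)\vdash H}{\vee L}\\[6pt]
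\rul{A\vdash F\quad B\vdash G}{\Gamma\vdash F*G}{*R}\ \ [\pr AB\in\Sp(\Gamma)]\\[6pt]
\rul{\Delta\vdash F\quad V(G)\vdash H}{\Gamma\vdash H}{\supset L}\ \ [F\supset G\in\sur(\Delta)]\\[6pt]
\rul{A\vdash F\quad V(G)\vdash H}{\Gamma\vdash H}{\wand L}\ \ [\pr AB\in\Sp(\Delta),\ F\wand G\in\sur(B)]\\[6pt]
\rul{V(T_1\theta)\vdash H\quad\cdots\quad V(T_m\theta)\vdash H}{\Gamma\vdash H}{r}\ \ [\theta\in\Mt(T_0,\Delta)]
\end{gather*}
\caption{$\LBIV_\R$ consists of these rules and the rules $\top R$, $\bot L$, $\wedge R$, $\vee R$, ${\supset}R$, ${\wand}R$ of Figure~\ref{fig:lbi}. In the last three lines $(V,\Delta)$ is a view of $\Gamma$. The last line gives one rule for each member $r=(T_0\Rightarrow T_1\mid\dots\mid T_m)$ of $\R$.}\label{fig:v}
\end{figure}

\subsection{The calculus, and a comparison with \LBIZ}
Figure~\ref{fig:v} defines $\LBIV_\R$, and we put $\LBIV=\LBIV_\emptyset$. Every rule of {\LBIV} is a logical rule. If $\R$ is finite, each sequent is the conclusion of finitely many inferences, and they can be computed from it.

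\begin{example}\label{ex}
Let $a,b,c,g$ be distinct variables, $W=(a*b)\wand g$ and $\Gamma=(a,((b,W);c))$. We have $\pr aI\in\Sp(a)$ and $\pr bW\in\Sp((b,W);c)$. Hence $\pr{(a,b)}W\in\Sp(\Gamma)$. With the view $(\Gamma;-,\ \Gamma)$ we obtain
\[
\rul{\rul{a\vdash a\qquad b\vdash b}{a,b\vdash a*b}{*R}\qquad \Gamma;g\vdash g}{a,((b,W);c)\vdash g}{\wand L}
\]
whose three topmost sequents are instances of $id$.
\end{example}

In {\LBIZ}, bunches are taken modulo associativity and exchange, and the left rule for $\wand$ is
\[
\dfrac{Re_i\vdash F\qquad C((\widetilde{Re_j},G);(\widetilde{\Gamma'},\mathbb E(\widetilde{\Gamma_1};F\wand G)))\vdash H}{C(\widetilde{\Gamma'},\mathbb E(\widetilde{\Gamma_1};F\wand G))\vdash H}.
\]
A tilde marks a bunch that may be absent. The \emph{essence} $\mathbb E(\Theta)$ is $\Theta$ with zero or more bunches $I;\widetilde\Sigma$ attached by commas. The bunch $Re_i$ is either $I$ or is obtained from $\Gamma'$ by deleting zero or more sub-bunches.

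\begin{observation}[{\LBIZ} is incomplete]\label{obs:z}
The sequent of Example~\ref{ex} is derivable in {\LBI} but not in {\LBIZ}.
\end{observation}
\begin{proof}
In {\LBI} it follows from $(a,b),W\vdash g$ by associativity and weakening. It is not an axiom of {\LBIZ}, since neither $g$ nor $\bot$ is a leaf. So an {\LBIZ}-derivation would have to end with the rule above, with $W$ principal. As $I$ does not occur and $W$ is an argument of a comma, the essence is $W$ itself. Hence $\Gamma'$ is absent or is $b$. The left premise is then $I\vdash a*b$ or $b\vdash a*b$, and neither is valid. \qed
\end{proof}
The sequent $a,b,W\vdash g$ is derivable in {\LBIZ}. So the step that fails in \cite{Ari14} is the admissibility of weakening.

\section{Main Properties of \LBIV}
Throughout this section $\R$ is an arbitrary set of simple rules.

\subsection{Domination lemmas}
\begin{lemma}[Leaves and surface]\label{lem:sur}
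\begin{enumerate}
\item If $\Gamma\sqsubseteq C(F)$ and $F\notin\{\top,I\}$, then $\Gamma=C'(F)$ for a context $C'$ such that $C'(F;X)\sqsubseteq C(F;X)$ for all $X$.
\item For $F\neq\top$, we have $\Gamma\sqsubseteq F$ iff $F\in\sur(\Gamma)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Splits]\label{lem:split}
If $\pr AB\in\Sp(\Gamma)$, then $\Gamma\sqsubseteq(A,B)$. Conversely, if $\Gamma\sqsubseteq(\Theta,\Sigma)$, then some $\pr AB\in\Sp(\Gamma)$ has $A\sqsubseteq\Theta$ and $B\sqsubseteq\Sigma$.
\end{lemma}
Both lemmas are proved in Appendix~A by inspecting the basic rules. The next lemma is the central one. It shows that a view dominates the whole of a context, and not only the bunch in its hole.

\begin{lemma}[Views]\label{lem:view}
\begin{enumerate}
\item If $(V,\Delta)$ is a view of $\Gamma$, then $V(X)\sqsubseteq\Gamma\sqsubseteq V(\Delta)$ and $V(X)\sqsubseteq V(\Delta;X)$ for all $X$.
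\item If $\Gamma\sqsubseteq C(\Theta)$, then $\Gamma$ has a view $(V,\Delta)$ with $\Delta\sqsubseteq\Theta$ and $V(X)\sqsubseteq C(X)$ for all $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The inequality $V(X)\sqsubseteq\Gamma$ is a weakening. The other two hold in clause (a) by contraction. They pass to clause (b) because contexts preserve $\sqsubseteq$ and $\Gamma\sqsubseteq\Gamma;(A,B)$.

(2) We use induction on $C$, for all $\Gamma$ at once. By exchange we may suppose that the hole lies in the left argument of $C$, if $C$ is not the hole itself.
\begin{itemize}
\item $C=-$. Take the view of clause (a).
\item $C=(C';\Sigma)$. Then $\Gamma\sqsubseteq C'(\Theta)$ and $\Gamma\sqsubseteq\Sigma$. The view given by the induction hypothesis has $V(X)\sqsubseteq C'(X)$. By (1) it also has $V(X)\sqsubseteq\Gamma\sqsubseteq\Sigma$. So $V(X)\sqsubseteq C(X)$.
\item $C=(C',\Sigma)$. Lemma~\ref{lem:split} gives $\pr AB\in\Sp(\Gamma)$ with $A\sqsubseteq C'(\Theta)$ and $B\sqsubseteq\Sigma$.

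If $B$ has a leaf other than $I$, apply the induction hypothesis to $A$ and $C'$, obtaining $(V',\Delta)$. Clause (b) gives a view of $\Gamma$ with $V(X)\sqsubseteq(V'(X),B)\sqsubseteq C(X)$.

Otherwise $B\equiv I$. Then $\Gamma\sqsubseteq A\sqsubseteq C'(\Theta)$ and $I\sqsubseteq\Sigma$. The induction hypothesis for $\Gamma$ and $C'$ gives a view with $V(X)\sqsubseteq C'(X)\sqsubseteq(C'(X),I)\sqsubseteq C(X)$. \qed
\end{itemize}
\end{proof}

\begin{lemma}[Matches]\label{lem:match}
Let $T$ be linear. If $\theta\in\Mt(T,\Delta)$, then $\Delta\sqsubseteq T\theta$. Conversely, if $\Delta\sqsubseteq T\eta$, then some $\theta\in\Mt(T,\Delta)$ has $\theta(x)\sqsubseteq\eta(x)$ for every variable $x$ of $T$.
\end{lemma}
\begin{proof}
By induction on $T$. Variables and $\top$ are immediate. For $I$ use Lemma~\ref{lem:sur}(2), for ``;'' use that it is a meet for $\sqsubseteq$, and for ``,'' use Lemma~\ref{lem:split}. By linearity the two assignments to be joined have disjoint domains. \qed
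\end{proof}

\subsection{Equivalence to {\LBI} and admissibility of the basic rules}
\begin{theorem}[Shape-preserving absorption]\label{thm:main}
A sequent has an $\LBIV_\R$-derivation of shape $s$ iff it has an $\LBI_\R$-derivation of shape $s$.
\end{theorem}
\begin{proof}
\emph{Only if.} Each inference of $\LBIV_\R$ consists of one $\LBI_\R$-inference of the same name together with basic inferences. For $id$, $IR$ and $*R$ this follows from Lemmas~\ref{lem:sur} and~\ref{lem:split}. For $\wedge L$, $\vee L$ and $*L$, contract the principal formula. For ${\supset}L$, ${\wand}L$ and $r$, the four lemmas give respectively
\[
\Gamma\sqsubseteq V(\Delta;F\supset G),\qquad \Gamma\sqsubseteq V(A,F\wand G),\qquad \Gamma\sqsubseteq V(T_0\theta).
\]
Apply the rule of $\LBI_\R$ in the context $V$, using $V(\Delta;G)\sqsubseteq V(G)$ in the first case.

\emph{If.} We prove the following by induction on an $\LBI_\R$-derivation of $\Gamma'\vdash H$ of shape $s$: for every $\Gamma\sqsubseteq\Gamma'$, the sequent $\Gamma\vdash H$ has an $\LBIV_\R$-derivation of shape $s$.

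If the last inference is basic, use transitivity of $\sqsubseteq$. Otherwise it suffices to find an $\LBIV_\R$-inference with conclusion $\Gamma\vdash H$ and the same name and principal formula, whose premises have the same consequents as the given premises and antecedents $\sqsubseteq$ theirs.
\begin{itemize}
\item $\top R$, $\wedge R$, $\vee R$, ${\supset}R$, ${\wand}R$. Apply the same rule to $\Gamma$.
\item $id$, $IR$, $*R$. Use Lemma~\ref{lem:sur}(2) or Lemma~\ref{lem:split}.
\item $\bot L$, $\wedge L$, $\vee L$, $*L$, with $\Gamma'=C(F)$ and $F$ principal. Lemma~\ref{lem:sur}(1) gives $\Gamma=C'(F)$ with $C'(F;X)\sqsubseteq C(F;X)\sqsubseteq C(X)$ for all $X$. Apply the rule in the context $C'$.
\item ${\supset}L$, with $\Gamma'=C(\Theta;F\supset G)$. Lemma~\ref{lem:view}(2) gives a view with $\Delta\sqsubseteq\Theta$ and $\Delta\sqsubseteq F\supset G$. So $F\supset G\in\sur(\Delta)$. Moreover
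\[
V(G)\sqsubseteq V(\Delta;G)\sqsubseteq C(\Delta;G)\sqsubseteq C(\Theta;G).
\]
\item ${\wand}L$, with $\Gamma'=C(\Theta,F\wand G)$. Lemma~\ref{lem:view}(2) gives a view with $\Delta\sqsubseteq(\Theta,F\wand G)$ and $V(G)\sqsubseteq C(G)$. By Lemmas~\ref{lem:split} and~\ref{lem:sur}(2), some $\pr AB\in\Sp(\Delta)$ has $A\sqsubseteq\Theta$ and $F\wand G\in\sur(B)$.
\item $r\in\R$, with $\Gamma'=C(T_0\eta)$. Take a view from Lemma~\ref{lem:view}(2) and then $\theta$ from Lemma~\ref{lem:match}. For each $j$ we have $V(T_j\theta)\sqsubseteq C(T_j\theta)\sqsubseteq C(T_j\eta)$. \qed
\end{itemize}
\end{proof}

\begin{corollary}[Admissibility of the basic rules]\label{cor:adm}
If $\Gamma\sqsubseteq\Gamma'$ and $\Gamma'\vdash H$ has an $\LBIV_\R$-derivation, then $\Gamma\vdash H$ has one of the same shape. In particular weakening, contraction, the unit laws, associativity and exchange are admissible, preserving both the depth and the number of inferences.
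\end{corollary}
\begin{proof}
Basic inferences do not change the shape of an $\LBI_\R$-derivation. \qed
\end{proof}

\subsection{Cut admissibility}
\begin{theorem}[Cut admissibility]\label{thm:cut}
{\Cut} is admissible in $\LBI_\R$ and in $\LBIV_\R$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main} it is enough to treat $\LBI_\R$. For calculi of this kind the result is known \cite{GJ17,Frumin}. Appendix~B gives a proof for the present formulation. \qed
\end{proof}

\section{The Cost of Absorption}
From now on $\R=\emptyset$.

\subsection{Upper bounds}
A view may copy a part of the antecedent many times. Still, the growth along a branch is only singly exponential, and it is polynomial if equal sub-bunches are shared.

\begin{theorem}[Size of antecedents]\label{thm:upper}
Consider an {\LBIV}-derivation of depth at most $k$ whose end antecedent has $n$ leaves. Each of its antecedents has at most $n\,2^{n+3k}$ leaves and $O((n+k)^3)$ distinct sub-bunches.
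\end{theorem}

\begin{theorem}[Bounded logical depth]\label{thm:pspace}
Given a sequent and a number $k$ in unary, it is PSPACE-complete to decide whether the sequent has an {\LBI}-derivation of logical depth at most $k$.
\end{theorem}
Both proofs rest on a notion of multiplicative width, which grows by at most one per inference and decreases at each level of a view. They are in Appendix~C.

\subsection{Exponential antecedents are unavoidable}
The lower bound applies to every calculus whose inferences are of the following kind.

\begin{definition}[Local inferences]
An inference, that is, a finite list of premises and a conclusion, is \emph{$c$-local} if it is obtained, by substituting formulas for propositional variables, from an inference $J$ such that:
\begin{enumerate}
\item the conclusion of $J$ is derivable from its premises in $\LBI+\Cut$;
\item in the formulas of the conclusion of $J$, binary connectives are nested at most $c$ deep;
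\item each formula in a premise of $J$ is a constant or a subformula of a formula in the conclusion of $J$.
\end{enumerate}
\end{definition}
Nothing is assumed about side conditions, the number of premises or principal formulas, or the way in which bunches are rearranged. Every structural rule that is derivable in {\LBI} has only $0$-local instances. The inferences of {\LBI}, {\LBIZ} and {\LBIV} are $1$-local: keep the constants and the main connective of the principal formula, and abstract the other formulas by variables.

Fix $k\ge2$ and distinct variables $v_1,\dots,v_k$, $g_2,\dots,g_k$, $q_1,\dots,q_k$, $h$. Define bunches $\Phi_j$ and formulas $E_j$ by
\begin{align*}
\Phi_1&=v_1, & E_1&=v_1,\\
\Phi_2&=(v_1,v_2);g_2, & E_2&=(q_1*v_2)\wedge g_2,\\
\Phi_j&=(\Phi_{j-1},v_j);(\Phi_{j-2},g_j), & E_j&=(q_{j-1}*v_j)\wedge(q_{j-2}*g_j)\quad(3\le j\le k).
\end{align*}
Let $P_j$ be the formula obtained from $\Phi_j$ by reading ``;'' as $\wedge$ and ``,'' as $*$. Put
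\begin{gather*}
W_j=v_{j-1}\wand(g_j\vee h),\qquad U_j=\top\wand(E_j\supset q_j),\qquad M=I\wedge(U_1\wedge\dots\wedge U_k),\\
Q_0=M\wand q_k,\qquad Q_{i+1}=Q_i\vee\bot.
\end{gather*}
The sequent $S_k$, with commas bracketed to the left, is
\[
v_1,(v_2;W_2),\dots,(v_k;W_k)\ \vdash\ Q_k\vee(\top*h).
\]
It has $O(k)$ symbols, and its antecedent has $2k-1$ leaves.

The formula $Q_0$ serves as a short name for the exponentially long $P_k$, and the disjunctions with $\bot$ hide it from rules of bounded depth. Each $W_j$ yields either $g_j$ or $h$. A derivation must make these case distinctions before it chooses a disjunct of the consequent, and it must remember their outcomes. Consecutive $g_j$ use overlapping resources, which makes the outcomes expensive to record in a tree.

\begin{lemma}\label{lem:short}
$S_k$ has an {\LBI}-derivation of logical depth at most $8k$.
\end{lemma}
The derivation is given in Appendix~D.

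For the lower bound we use one finite model. Write $[j]=\{1,\dots,j\}$. A \emph{value} is a set of subsets of $[k]$. The additive connectives and ``;'' are interpreted by the Boolean operations, $I$ by $\{\emptyset\}$, ``,'' in the same way as $*$, and
\begin{align*}
\mathcal X*\mathcal Y&=\{x\cup y: x\in\mathcal X,\ y\in\mathcal Y,\ x\cap y=\emptyset\},\\
\mathcal X\wand\mathcal Y&=\{z: x\cup z\in\mathcal Y\text{ for all }x\in\mathcal X\text{ disjoint from }z\}.
\end{align*}
A sequent \emph{holds} if the value of its antecedent is included in that of its consequent, and \emph{fails} otherwise. The values form a Boolean algebra and a commutative monoid with residual $\wand$. So the rules of $\LBI+\Cut$ preserve holding under every valuation of the variables. We take
\[
\val{v_j}=\{\{j\}\},\qquad \val{g_j}=\{\{j-1,j\}\},\qquad \val{q_j}=\val h=\emptyset.
\]
However values are given to the leaves of a bunch $\Theta$, induction on $\Theta$ shows:
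\begin{equation}\label{eq:leaf}
\text{if $x$ is in the value of $\Theta$, then the value of each leaf contains a subset of $x$.}
\end{equation}
Call a bunch $\Delta$ \emph{$j$-good} if its leaves are among the $v_i$, the $g_i$, $\top$ and $I$, and if $[j]\in\val\Delta$ and $\Delta\sqsubseteq\Phi_j$. Let $\varphi=(1+\sqrt5)/2$.

\begin{lemma}\label{lem:fib}
For $1\le j\le k$, every $j$-good bunch has at least $\varphi^{j-1}$ leaves.
\end{lemma}
\begin{proof}
By induction on $j$. By Lemma~\ref{lem:sur}(1), each leaf of $\Phi_j$ is a leaf of every bunch $\sqsubseteq\Phi_j$. This settles $j\le2$.

Let $j\ge3$, and let $\Delta$ be $j$-good with the fewest leaves. It is built by semicolons from one or more \emph{components}, each of which is a leaf or has a comma at its root. The value of every component contains $[j]$. By Lemma~\ref{lem:split}, $\Delta$ has splits $\pr AB$ and $\pr{A'}{B'}$ with
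\[
A\sqsubseteq\Phi_{j-1},\quad B\sqsubseteq v_j,\qquad A'\sqsubseteq\Phi_{j-2},\quad B'\sqsubseteq g_j.
\]
Since $\Delta\sqsubseteq(A,v_j)$ and $[j]\in\val\Delta$, we have $[j-1]\in\val A$. So $A$ is $(j-1)$-good. In the same way $A'$ is $(j-2)$-good.

None of $A,B,A',B'$ is $I$, by Lemma~\ref{lem:sur}(1). Hence each of the two splits is a split of some component. If they come from different components, then
\[
|\Delta|\ge|A|+|A'|\ge\varphi^{j-2}+\varphi^{j-3}=\varphi^{j-1}.
\]

Suppose that they come from the same component $\Theta$. Then $\Theta\sqsubseteq\Phi_j$. A leaf has only trivial splits, so $\Theta=(\Theta_1,\Theta_2)$, and $[j]$ is the disjoint union of some $x_1\in\val{\Theta_1}$ and $x_2\in\val{\Theta_2}$. Each of $g_2,\dots,g_j$ is a leaf of $\Theta$. By (\ref{eq:leaf}), each pair $\{i-1,i\}$ with $2\le i\le j$ therefore lies within $x_1$ or within $x_2$. So one of these sets, say $x_2$, is empty, and $x_1=[j]$.

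By (\ref{eq:leaf}) again, all leaves of $\Theta_2$ are $\top$ or $I$, whence $I\sqsubseteq\Theta_2$. Then $\Theta_1\sqsubseteq(\Theta_1,I)\sqsubseteq\Theta\sqsubseteq\Phi_j$. Thus $\Theta_1$ is $j$-good and has fewer leaves than $\Delta$, a contradiction. \qed
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $k\ge\max(c,2)$. Every derivation of $S_k$ that consists of $c$-local inferences and cuts on subformulas of $S_k$ contains an antecedent with at least $\varphi^{k-1}$ leaves.
\end{theorem}
\begin{proof}
All three constants occur in $S_k$. So every formula in the derivation is a subformula of $S_k$. Every sequent in it is derivable in $\LBI+\Cut$.

\emph{Locating a sequent.} Define $\val\cdot'$ by the same recursion as $\val\cdot$, with the single exception that $\val{Q_0}'=\emptyset$. Every subformula of $S_k$ that contains $Q_0$ then has the empty value. The value of the antecedent of $S_k$ contains $[k]$, because $\{j\}\in\val{W_j}'$. So $S_k$ fails under $\val\cdot'$. Following failing sequents upwards, we reach an inference whose conclusion $\Delta\vdash H$ fails while all its premises hold.

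This inference is not a cut, since the value of a context is monotone in the value at its hole. So it is $\sigma J$, for a substitution $\sigma$ and an inference $J$ as in the definition of locality. Suppose that $\sigma F\ne Q_0$ for every non-variable subformula $F$ of the conclusion of $J$. Then the ordinary valuation $p\mapsto\val{\sigma p}'$ gives each formula $F$ of $J$ the value $\val{\sigma F}'$. Under that valuation the premises of $J$ hold and its conclusion fails, which is impossible.

Hence $Q_0$ occurs beneath fewer than $c$ connectives in some formula of $\Delta\vdash H$. Since the sequent fails, $\val\Delta'\neq\emptyset$, and by (\ref{eq:leaf}) no leaf of $\Delta$ has the empty value. So the formula in question is $H$. In the consequent of $S_k$, $Q_0$ lies beneath $k+1$ connectives. Therefore $H=Q_i$ for some $i$.

\emph{Its antecedent is large.} The formulas $\bot$, $h$, $\top*h$, the $q_j$, the products containing a $q_j$, the $E_j$ for $j\ge2$, and the subformulas containing $Q_0$ all have the empty value. So each leaf of $\Delta$ is one of the following:
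\begin{enumerate}
\item[(i)] $v_j$, $g_j$, $\top$ or $I$;
\item[(ii)] $g_j\vee h$, $W_j$, $E_j\supset q_j$, or a conjunction of one or more $U_j$;
\item[(iii)] $M$.
\end{enumerate}
In the derivable sequent $\Delta\vdash Q_i$, substitute $\top$ for $h$ and $P_j$ for each $q_j$. Then $E_j$ becomes $P_j$. So the leaves of kind (ii) become provably equivalent to $\top$, the formula $M$ to $I$, and $Q_i$ to $P_k$.

Let $\Delta^\circ$ result from $\Delta$ by replacing the leaves of kind (ii) with $\top$ and those of kind (iii) with $I$. By the preceding paragraph $\Delta^\circ\vdash P_k$ is derivable in $\LBI+\Cut$, and so in {\LBIV} by Theorems~\ref{thm:main} and~\ref{thm:cut}. Such a derivation can use only $id$, $\wedge R$ and $*R$. Induction on it, with Lemmas~\ref{lem:sur} and~\ref{lem:split}, gives $\Delta^\circ\sqsubseteq\Phi_k$.

The replacement does not decrease the value of any leaf. Hence
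\[
\emptyset\ne\val\Delta'\subseteq\val{\Delta^\circ}\subseteq\val{\Phi_k}=\{[k]\}.
\]
So $\Delta^\circ$ is $k$-good, and $|\Delta|=|\Delta^\circ|\ge\varphi^{k-1}$ by Lemma~\ref{lem:fib}. \qed
\end{proof}

Consider the sequents whose antecedent has at most $m$ leaves and which have an {\LBI}-derivation of logical depth at most $m$. By Theorems~\ref{thm:main}, \ref{thm:upper} and~\ref{thm:lower} and Lemma~\ref{lem:short}, the antecedents that {\LBIV} needs for them have $2^{\Theta(m)}$ leaves in the worst case. No calculus of $c$-local inferences does better, apart from the constant in the exponent.

\begin{corollary}[Bunches must be copied]\label{cor:growth}
Consider a calculus of $c$-local inferences, possibly with cuts on subformulas of the end sequent. Suppose that the basic rules are depth-preserving admissible in it, and that each logical rule of {\LBI} is admissible with an increase of depth of at most a constant $d\ge1$. Then there is $\varepsilon>0$ such that, for every $N$, some inference has a conclusion $\Gamma\vdash H$ and a premise $\Gamma'\vdash H'$ with
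\[
|\Gamma'|>N\qquad\text{and}\qquad|\Gamma'|>(1+\varepsilon)|\Gamma|.
\]
The same follows if we assume only that an {\LBI}-derivation of logical depth $m$ always yields a derivation of depth at most $dm$.
\end{corollary}
\begin{proof}
The first hypothesis implies the second, by induction on {\LBI}-derivations. So by Lemma~\ref{lem:short} the calculus derives $S_k$ in depth at most $8dk$. Choose $\varepsilon$ with $(1+\varepsilon)^{8d}<\varphi$. If the claim failed for some $N$, every antecedent of that derivation would have at most $\max(N,2k)(1+\varepsilon)^{8dk}$ leaves. For large $k$ this contradicts Theorem~\ref{thm:lower}. \qed
\end{proof}

Some hypothesis on depth is needed here. Add to {\LBI} the derivable \emph{medial} rule $((x;y),(z;u))\Rightarrow(x,z);(y,u)$. As in deep inference \cite{BT01}, induction on the contracted bunch then reduces contraction to contraction of formulas. In the resulting complete calculus a premise has at most one leaf more than the conclusion. By Theorem~\ref{thm:lower}, its derivations of $S_k$ have exponential depth.

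\subsection{Side conditions are unavoidable}
A \emph{schema} is a rule written with the logical and structural connectives and with metavariables for propositional variables, formulas, bunches and contexts. All of its instances are allowed. Bunches may or may not be taken modulo associativity and exchange. The rules of {\LBI} are schemata.

\begin{proposition}\label{prop:schema}
Suppose that a calculus given by finitely many schemata derives $p\vdash p$ and derives only {\LBI}-derivable sequents. Then weakening and the unit rule $(x,I)\Rightarrow x$ are not both depth-preserving admissible in it.
\end{proposition}
\begin{proof}
Otherwise the sequents $p,(I;p_1),\dots,(I;p_N)\vdash p$, with distinct variables, have derivations of bounded depth. These contain a number of inferences bounded independently of $N$.

An \emph{$i$-cell} is an occurrence of $I;p_i$ or $p_i;I$ as an argument of a comma. It has three edges: two to its leaves and one to that comma. No edge belongs to two cells. Let $\tau_i$ replace $I$ by $\top$ in all $i$-cells. This operation respects associativity and exchange.

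In an instance of a schema, all but boundedly many edges lie inside the value of a single occurrence of a metavariable. So for large $N$ there is an $i\le N$ such that, in each instance used in the derivation, every $i$-cell lies wholly inside one such value. Applying $\tau_i$ to the values then has the same effect as applying it to the sequents of the instance. Thus $\tau_i$ turns the derivation into a derivation of
\[
p,(I;p_1),\dots,(\top;p_i),\dots,(I;p_N)\vdash p.
\]
The surface of this antecedent is empty, and no rule of {\LBIV} applies. By Theorem~\ref{thm:main} the sequent is not {\LBI}-derivable, a contradiction. \qed
\end{proof}

\section{Conclusion}
The basic structural rules of {\BI}, and of its extensions by simple rules, can be absorbed without altering the shape of derivations. For {\BI} this takes side conditions and exponentially large antecedents. Both are unavoidable in the senses made precise in Section~5, and sharing reduces the second cost to a polynomial.

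The closest work is Arisaka's \cite{Ari14}, from which we take the problem and two ideas. Our surfaces do the job of his essences, and our splits are a recursive version of his candidates. Views have no counterpart there. Donnelly et al.\ \cite{Donnelly} absorb weakening, for forward search in {\BI} without units, and keep contraction. The nested calculus of Gheorghiu and Marin \cite{GM21}, on which their focused system is based, builds in exchange and the unit laws and also keeps a contraction rule. Galatos and Jipsen \cite{GJ17} and Frumin \cite{Frumin} prove cut elimination for extensions by simple rules, with the structural rules present. For Boolean {\BI}, contraction has been made admissible in nested \cite{Park} and labelled \cite{Hou} calculi, which enrich the sequents and retain other structural rules.

Several of our devices are standard. Repeating the conclusion in the premises goes back to Kleene \cite{Kleene}, and its use for added rules to Negri and von Plato \cite{NvP}. Measures like the width of Appendix~C occur in \cite{Giambrone,GJ17}. The abbreviation of long formulas by defined variables is used in \cite{Statman}.

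We leave open which simple rules can themselves be absorbed into a finitely branching calculus, and what the cost of absorption is when $\R\neq\emptyset$.

\section*{Appendix A: Proofs of Lemmas \ref{lem:sur} and \ref{lem:split}}
\paragraph{Lemma \ref{lem:sur}(1).}
By transitivity it suffices to treat one basic step, with $\Gamma=D(T_0\theta)$ and $C(F)=D(T_1\theta)$. As $F\notin\{\top,I\}$, the displayed leaf lies in $D$ or in a copy of some $\theta(x)$. Replace it there by $F;X$. Since $x$ occurs exactly once in $T_0$, this changes exactly one leaf of $\Gamma$, which defines $C'$. The same basic rule now leads from $C'(F;X)$ to $C(F;X)$, except that contraction may produce a second copy of $X$. Weakening removes that copy.

\paragraph{Lemma \ref{lem:sur}(2).}
If $F\in\sur(\Gamma)$, then $\Gamma\sqsubseteq F$ by induction on $\Gamma$, using $(F,I)\sqsubseteq F$ for the comma.

For the converse we show that $\Gamma\sqsubseteq\Delta$ implies $\sur(\Delta)\setminus\{\top\}\subseteq\sur(\Gamma)$. The defining clauses are monotone and never test for $\top$, so it suffices to check the basic rules in the empty context. Those for ``;'' and exchange for ``,'' are clear. We have $\sur(\Theta,I)=\sur(\Theta)$. Finally, note that $I\in\sur(\Theta,\Sigma)$ iff $I$ is in both $\sur(\Theta)$ and $\sur(\Sigma)$. So under either bracketing of $\Theta_1,\Theta_2,\Theta_3$, a formula is in the surface iff it is in the surface of one factor and $I$ is in the surfaces of the other two.

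\paragraph{Lemma \ref{lem:split}.}
The first claim follows by induction. Clause (a) uses the unit law, (b) uses weakening, and (c) uses associativity, exchange and the unit law.

Say that $\pr AB$ \emph{dominates} $\pr{A'}{B'}$ if $A\sqsubseteq A'$ and $B\sqsubseteq B'$. We show that if $\Gamma\sqsubseteq\Delta$, then each split of $\Delta$ is dominated by a split of $\Gamma$. This gives the second claim, because $\pr\Theta\Sigma\in\Sp(\Theta,\Sigma)$.

By transitivity it suffices to treat one basic step, and we use induction on its context. Note first that, whenever $\Gamma\sqsubseteq\Theta$, the trivial splits of $\Theta$ are dominated by those of $\Gamma$. If the context is not empty, this remark covers clause (a). Clauses (b) and (c) follow from the induction hypothesis, since ``$\cdot$'' is monotone for $\sqsubseteq$.

Now let the context be empty.
\begin{itemize}
\item In a rule for ``;'', a split of $\Delta$ is either a split of the value of a variable or a trivial split of some $\Theta$ with $\Gamma\sqsubseteq\Theta$. In the first case it is also a split of $\Gamma$. The second case is covered by the remark.
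\item For ``,'', the trivial splits of $(\Gamma_1,\Gamma_2)$ are obtained up to $\equiv$ by clause (c). So, up to $\equiv$, $\Sp(\Gamma_1,\Gamma_2)$ is the set of componentwise products of splits of $\Gamma_1$ and $\Gamma_2$. Up to $\equiv$ this product of sets is associative and commutative, with unit $\Sp(I)=\{\pr II\}$. Hence the two sides of each rule for ``,'' have the same splits up to $\equiv$. \qed
\end{itemize}

\section*{Appendix B: Proof of Theorem \ref{thm:cut}}
We argue in $\LBI_\R$, in the manner of Belnap \cite{Belnap}. Let $\Delta\vdash F$ and $C(F)\vdash H$ be derivable. We derive $C(\Delta)\vdash H$ by induction on $F$, with a sub-induction on the derivation of $\Delta\vdash F$.

If that derivation ends with $id$, $IR$ or $\top R$, then $\Delta\sqsubseteq F$ and we are done. Suppose that it ends with a left rule or a simple rule. Apply the sub-induction hypothesis to each premise other than the left premise of ${\supset}L$ or ${\wand}L$. Then apply the same rule inside $C$.

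It remains to treat the case in which $F=F_1\circ F_2$ for a binary connective $\circ$ and the derivation ends with ${\circ}R$. We claim that if $\Gamma\vdash H'$ is derivable, then it stays derivable when any set of leaves $F$ of $\Gamma$ is replaced by $\Delta$. We use induction on the derivation of $\Gamma\vdash H'$.

Consider its last inference. Each chosen leaf that is not principal lies in the context or in the value of a bunch metavariable, and these occur only once in the conclusion. Make the replacements in that context and those values throughout the inference. The result is an instance of the same rule, and its premises are derivable by the induction hypothesis.

If no chosen leaf is principal, this proves the claim. Otherwise the new instance is one of ${\circ}L$, say with context $D$. We combine its premises with those of ${\circ}R$ by cuts on $F_1$ and $F_2$, which are admissible by the main induction hypothesis.
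\begin{description}
\item[$\wedge$:] From $\Delta\vdash F_1$, $\Delta\vdash F_2$ and $D(F_1;F_2)\vdash H'$ we get $D(\Delta;\Delta)\vdash H'$, and we contract.
\item[$\vee$:] From $\Delta\vdash F_i$ and $D(F_i)\vdash H'$ we get $D(\Delta)\vdash H'$.
\item[$*$:] Here $\Delta=(\Delta_1,\Delta_2)$ with $\Delta_i\vdash F_i$. From $D(F_1,F_2)\vdash H'$ we get $D(\Delta)\vdash H'$.
\item[$\supset$:] From $\Theta\vdash F_1$, $\Delta;F_1\vdash F_2$ and $D(\Theta;F_2)\vdash H'$ we get $D(\Theta;(\Delta;\Theta))\vdash H'$. Basic rules give $D(\Theta;\Delta)\vdash H'$.
\item[$\wand$:] From $\Theta\vdash F_1$, $\Delta,F_1\vdash F_2$ and $D(F_2)\vdash H'$ we get $D(\Delta,\Theta)\vdash H'$. Exchange gives $D(\Theta,\Delta)\vdash H'$.
\end{description}
The claim applied to $C(F)\vdash H$ finishes the proof. \qed

\section*{Appendix C: Proofs of Theorems \ref{thm:upper} and \ref{thm:pspace}}
Let $\hgt(\Gamma)$ be the height of the tree $\Gamma$. Define its \emph{width} by
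\[
w(F)=1,\qquad w(\Gamma;\Delta)=\max(w(\Gamma),w(\Delta)),\qquad w(\Gamma,\Delta)=w(\Gamma)+w(\Delta).
\]
Let $w^\circ(\Theta)$ be $0$ if $\Theta$ is the leaf $I$, and $w(\Theta)$ otherwise. Then $w^\circ(A\cdot B)=w^\circ(A)+w^\circ(B)$. Induction on the definition of splits shows, for $\pr AB\in\Sp(\Gamma)$:
\begin{enumerate}
\item[(S1)] $w^\circ(A)+w^\circ(B)\le w(\Gamma)$, and $\hgt(A),\hgt(B)\le\hgt(\Gamma)$;
\item[(S2)] each of $A$ and $B$ is $I$ or is built by commas from at most $w(\Gamma)$ sub-bunches of $\Gamma$.
\end{enumerate}
In a view used by ${\supset}L$ or ${\wand}L$, the principal formula is a leaf of the focus. So in every split $\pr AB$ along that view, neither $A$ nor $B$ is $I$. By (S1), $w(A)+w(B)$ is at most the width of the bunch being split, and both summands are smaller than that width. Induction on such a view of $\Gamma$ shows that it uses fewer than $w(\Gamma)$ splits, and that
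\[
w(V(G))=w(\Gamma),\qquad \hgt(V(G))\le\hgt(\Gamma)+2w(\Gamma).
\]

Now take an inference whose conclusion has antecedent $\Gamma$, and let $w=w(\Gamma)$. The antecedent of a premise is of one of four kinds:
\begin{enumerate}
\item $\Gamma$ itself, or a bunch obtained from it by taking a part of a split at most $w$ times;
\item $\Gamma;F$ or $(\Gamma,F)$;
\item $\Gamma$ with one leaf replaced by a bunch with at most three leaves and of width at most two;
\item $V(G)$.
\end{enumerate}
In each case the width grows by at most $1$ and the height by at most $2w$. So within $k$ steps of the end sequent all widths are at most $n+k$, and all heights are $O((n+k)^2)$.

\paragraph{Distinct sub-bunches.}
By (S2), a split creates at most $2w$ new sub-bunches. A view has at most two further nodes per level. So kinds 1 and 4 create $O(w^2)$ new sub-bunches. Kinds 2 and 3 create at most $\hgt(\Gamma)+4$. Each step therefore adds $O((n+k)^2)$, and the total is $O((n+k)^3)$.

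\paragraph{Leaves.}
For $\kappa\ge1$, call a bunch \emph{$\kappa$-small} if each of its sub-bunches $\Theta$ has $|\Theta|\le\kappa\,2^{w(\Theta)}$. Leaves are $\kappa$-small. Since $2^a+2^b\le2^{a+b}$ for $a,b\ge1$, joining two $\kappa$-small bunches by a comma gives a $\kappa$-small bunch. By (S2), the parts of a split of a $\kappa$-small bunch are $\kappa$-small.

We claim that if $\Gamma$ is $\kappa$-small, then the antecedent of each premise is $4\kappa$-small. Kind 1 has just been treated. In kinds 2 and 3, a changed sub-bunch gains at most two leaves and loses no width, and any other new sub-bunch has at most three leaves. So the result is $2\kappa$-small.

For kind 4 we use induction on the view. Clause (a) is of kind 2. In clause (b), $V(G)=\Gamma;(V'(G),B)$. Here $V'(G)$ is $4\kappa$-small by the induction hypothesis, and hence so is $(V'(G),B)$. Both $V'(G)$ and $B$ have width at most $w-1$. Therefore
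\[
|V(G)|\le\kappa2^w+4\kappa2^{w-1}+\kappa2^{w-1}\le4\kappa2^w,
\]
which proves the claim.

The end antecedent is $n$-small. So every antecedent is $4^kn$-small and has at most $4^kn\,2^{n+k}$ leaves. This proves Theorem~\ref{thm:upper}.

\paragraph{Membership in PSPACE.}
By Theorem~\ref{thm:main} we may search for an {\LBIV}-derivation of depth at most $k$. An alternating machine stores the antecedent as an acyclic graph whose leaves point to $I$ or to subformulas of the input. It guesses an inference and universally chooses a premise, at most $k$ times.

Surfaces, and the presence of a leaf other than $I$, are computed bottom-up on the graph. A leaf is selected by guessing a path. A split of $\Theta$ is guessed by following clauses (a)--(c) from the root. This recursion has depth at most $\hgt(\Theta)$. It ends in at most $w(\Theta)$ uses of (a), because (b) enters only one argument. A view takes fewer than $w$ splits.

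The estimates above did not assume that the premises are derivable, so they apply to every run. The machine thus runs in alternating polynomial time, which equals PSPACE \cite{CKS}.

\paragraph{Hardness.}
Intuitionistic propositional provability is PSPACE-hard \cite{Statman}. An additive formula $F$ is intuitionistically provable iff $\top\vdash F$ is derivable in {\BI} \cite{OP99}. Let $F$ have $m$ subformulas, and take an {\LBIV}-derivation of $\top\vdash F$ with the fewest inferences.

In every split of a comma-free bunch, one part is $I$. So ${\supset}L$ can use only the view of clause (a). It follows that all antecedents are comma-free and that their sets of leaves never decrease upwards. Comma-free bunches with the same set of leaves are $\equiv$. By Corollary~\ref{cor:adm} and minimality, no branch contains two sequents with the same set of leaves and the same consequent. Hence the depth is at most $m(m+1)$, and $F\mapsto(\top\vdash F,\ m(m+1))$ is the required reduction. \qed

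\section*{Appendix D: Proof of Lemma \ref{lem:short}}
We build the derivation upwards, in three stages.

\emph{Stage 1.} For $j=2,\dots,k$ in turn, the antecedent contains
\[
(\Phi_{j-1},(v_j;W_j))\ \sqsubseteq\ (\Phi_{j-1},v_j);(\Phi_{j-2},(v_{j-1},W_j)),
\]
where $\Phi_{j-2}$ and its comma are omitted if $j=2$. Apply ${\wand}L$, with left premise $v_{j-1}\vdash v_{j-1}$, and then $\vee L$.

In one branch the antecedent has the form $C(h)$. Induction on $C$ gives $C(h)\sqsubseteq(\top,h)$, so $\vee R$, $*R$ and two axioms close that branch. In the other branch the displayed bunch has become $\Phi_j$. After $2(k-1)$ logical inferences we reach $\Phi_k\vdash Q_k\vee(\top*h)$.

\emph{Stage 2.} Apply $\vee R$ $k+1$ times, ${\wand}R$ once and $\wedge L$ $k$ times. We reach $\Phi_k,\Psi\vdash q_k$, where $\Psi=I;(U_1;\dots;U_k)$.

\emph{Stage 3.} We show that $\Phi_j,\Psi\vdash q_j$ has a derivation of logical depth at most $4j-1$. We have $(\Phi_j,\Psi)\sqsubseteq(\Phi_j,\Psi);(\Phi_j,U_j)$. Apply ${\wand}L$, whose left premise is closed by $\top R$. Then apply ${\supset}L$, whose right premise is closed by basic rules and $id$. It remains to derive $\Phi_j,\Psi\vdash E_j$.

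For $j=1$ this follows from $id$, since $\Psi\sqsubseteq I$. For $j\ge2$ apply $\wedge R$. The first conjunct follows by $*R$ from the case $j-1$, since $(\Phi_j,\Psi)\sqsubseteq((\Phi_{j-1},\Psi),v_j)$. For $j\ge3$ the second conjunct follows in the same way from the case $j-2$. For $j=2$ it follows from $(\Phi_2,\Psi)\sqsubseteq g_2$.

The total logical depth is at most $2(k-1)+(2k+2)+(4k-1)<8k$. \qed

\end{document}
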